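# Monotone Hybrid Algorithm for Hemirelatively Nonexpansive Mappings and Nonmonotone Equilibrium Problems with a Common Dual Solution

Claude

*Autonomous unpublished manuscript*

We prove that the strong convergence theorem of Cheng and Tian for an equilibrium problem and a closed hemirelatively nonexpansive mapping holds for pseudomonotone bifunctions, with the same algorithm and the same limit. The space is uniformly smooth and strictly convex and has the Kadec–Klee property. The bifunction is convex and lower semicontinuous in its second variable. In its first variable it satisfies a condition that follows either from their hypotheses or from norm upper semicontinuity. No weak continuity, undermonotonicity, or Lipschitz-type condition is needed. If some fixed point solves the dual equilibrium problem, the algorithm also converges to a common solution for quasimonotone bifunctions, and with a relaxed resolvent it does so without any monotonicity. The main tool is an existence theorem for resolvents.

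## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $f:C\times C\to\mathbb R$. The equilibrium problem for $f$ and its dual (Minty) problem have the solution sets

$$\mathrm{EP}(f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad M(f)=\{x\in C: f(y,x)\le0\ \ \forall y\in C\}.\tag{1.1}$$

The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$, and *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$. Each property implies the next.

In 2008, building on Su et al. [2] and Takahashi and Zembayashi [3], Cheng and Tian [1] obtained the following result. The notation and conditions (A1)–(A4), which include monotonicity, are recalled in Section 2.

**Theorem 1.1** (see Cheng and Tian [1]). *Let $E$ be uniformly convex and uniformly smooth, let $f$ satisfy (A1)–(A4), and let $T:C\to C$ be closed and hemirelatively nonexpansive with $F(T)\cap\mathrm{EP}(f)\ne\emptyset$. Suppose that $\alpha_n,\beta_n\in[0,1]$, $\liminf_n(1-\alpha_n)\beta_n(1-\beta_n)>0$, and $\inf_n r_n>0$. Starting from $x_0\in C$, with $C_{-1}=Q_{-1}=C$, put*

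$$\begin{gathered}
z_n=\Pi_CJ^{-1}(\beta_nJx_n+(1-\beta_n)JTx_n),\\
y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JTz_n),\\
u_n\in C\ \text{ with }\ f(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\ge0\quad\forall y\in C,\\
C_n=\{z\in C_{n-1}\cap Q_{n-1}:\phi(z,u_n)\le\phi(z,x_n)\},\\
Q_n=\{z\in C_{n-1}\cap Q_{n-1}:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\
x_{n+1}=\Pi_{C_n\cap Q_n}x_0.
\end{gathered}\tag{1.2}$$

*Then $x_n\to\Pi_{F(T)\cap\mathrm{EP}(f)}x_0$.*

We have made two tacit requirements of [1] explicit. The projection in $z_n$ ensures that $Tz_n$ is defined, and it changes nothing when its argument lies in $C$. Our (A4) includes lower semicontinuity, which is used in [1, (3.30)].

Later work on such methods treats several mappings (Kumam and Wattanawitoon [4]), more general spaces (Kimura and Takahashi [5], Yuan and Shi [6]), and countable systems with Bregman distances (Uba [7]). The bifunctions in this line of work are monotone, and the existence of $u_n$ rests on results of the type proved by Blum and Oettli [8].

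The existence of $u_n$ is the main obstacle to weakening monotonicity. There are existence theorems for pseudomonotone and quasimonotone problems [9, 10], but they do not apply to the subproblem in (1.2), because the regularizing term can destroy both properties. Proximal methods have therefore relied on an additional hypothesis. Konnov [11], Iusem and Sosa [12], and Mashreghi and Nasri [13] assume undermonotonicity, which makes the subproblem monotone for small $r_n$. Tam et al. [14] and Hung and Muu [15] assume continuity or upper semicontinuity in the weak topology. Dinh and Kim [16] avoid resolvents and replace monotonicity by $M(f)\neq\emptyset$, but require joint weak continuity.

In this paper we show that these additional hypotheses are unnecessary. We retain (A1) and (A4) and use a continuity condition (B3), which holds in Theorem 1.1 and whenever each $f(\cdot,y)$ is norm upper semicontinuous. Under these conditions we prove the following.

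1. Theorem 1.1 holds for pseudomonotone $f$ (Corollary 3.2).
2. If $F(T)\cap M(f)\ne\emptyset$, then (1.2) is well defined and converges to a common solution under an asymptotic condition (B2) with constant $\theta$, provided $\theta r_n<1$ (Theorem 3.1). This covers $\theta$-undermonotone bifunctions and, with $\theta=0$, both quasimonotone and weakly upper semicontinuous ones. The bound $1$ cannot be increased.
3. If $F(T)\cap M(f)\ne\emptyset$ and $u_n$ is taken from a relaxed resolvent, then (B2) can be omitted too (Theorem 3.1).

The central step is Lemma 2.9. Its Galerkin framework is classical [17, 18]. The additional idea is to test the Galerkin solutions against one another, so that quasimonotonicity forces strong convergence. To our knowledge, the resulting existence theorem is new even for norm continuous pseudomonotone operators on a Hilbert space. The points $u_n$ need not be unique, and we do not study the cost of computing them.

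## 2. Preliminaries

Throughout, $E$ is smooth, strictly convex, and reflexive, and $C\subset E$ is nonempty, closed, and convex. The normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. It is a bijection, and both $J$ and $J^{-1}$ are norm-to-weak continuous.

The space $E$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. In that case $J^{-1}$ is norm continuous. Uniformly convex spaces have this property. If $E$ is uniformly smooth, then $J$ is norm continuous and $E^*$ is uniformly convex.

Put $\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2$. Then $\phi(y,x)\ge(\|y\|-\|x\|)^2$, and $\phi(y,x)=0$ only if $y=x$. Moreover,

$$\phi(p,x)=\phi(p,v)+\phi(v,x)+2\langle p-v,Jv-Jx\rangle.\tag{2.1}$$

The function $\xi\mapsto\phi(p,J^{-1}\xi)$ is convex and weakly lower semicontinuous on $E^*$. The generalized projection $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$.

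A mapping $T:C\to C$ with fixed point set $F(T)$ is *hemirelatively nonexpansive* if $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in C$. It is *closed* if its graph is norm closed.

We use four known lemmas. The second and third are the cited results applied in $E^*$.

**Lemma 2.1** (see Alber [19]). *For $x\in E$ and $y\in C$, one has $\langle \Pi_Cx-y,Jx-J\Pi_Cx\rangle\ge0$ and $\phi(y,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(y,x)$.*

**Lemma 2.2** (see Kamimura and Takahashi [20]). *Let $E$ be uniformly smooth. If $\{a_n\}$ and $\{b_n\}$ are bounded and $\phi(a_n,b_n)\to0$, then $\|Ja_n-Jb_n\|\to0$.*

**Lemma 2.3** (see Xu [21]). *Let $E$ be uniformly smooth and $R>0$. There is a continuous, strictly increasing, convex function $g$ on $[0,2R]$ with $g(0)=0$ such that*

$$\|t\xi+(1-t)\eta\|^2\le t\|\xi\|^2+(1-t)\|\eta\|^2-t(1-t)g(\|\xi-\eta\|)$$

*for $t\in[0,1]$ and all $\xi,\eta\in E^*$ of norm at most $R$.*

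**Lemma 2.4** (see Su et al. [2]). *The fixed point set of a hemirelatively nonexpansive mapping $T:C\to C$ is closed and convex.*

The usual conditions on $f$ are the following.

- **(A1)** $f(x,x)=0$ for all $x\in C$.
- **(A2)** $f$ is monotone.
- **(A3)** $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ for all $x,y,z\in C$.
- **(A4)** $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$.

We replace (A2) and (A3) by two other conditions, in which $\theta\ge0$ is a constant.

- **(B2)** If $v_0,v_1,v_2,\ldots\in C$, $v_n\rightharpoonup v_0$, and $\langle v_n-v_0,Jv_n\rangle\to\kappa>0$, then
$$\inf_{n>m\ge0}f(v_n,v_m)\le\theta\kappa.$$
- **(B3)** If $x,y\in C$ and $c>f(x,y)$, then there are $t\in(0,1]$ and a norm neighborhood $U$ of $x$ such that
$$f(z,ty+(1-t)x)<tc\quad\forall z\in U\cap C.$$

In a Hilbert space, $\kappa=\lim_n\|v_n-v_0\|^2$. In finite dimensions, (B2) is vacuous.

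We call $f$ *$\theta$-undermonotone* if $f(x,y)+f(y,x)\le\theta\langle x-y,Jx-Jy\rangle$ for all $x,y\in C$. We call it *topologically pseudomonotone* (compare [17]) if $v_n\rightharpoonup v$ in $C$ and $\liminf_nf(v_n,v)\ge0$ imply $\limsup_nf(v_n,y)\le f(v,y)$ for all $y\in C$. The latter property holds whenever each $f(\cdot,y)$ is weakly upper semicontinuous.

**Lemma 2.5.** *Let $f$ satisfy (A1) and (A4).*

*(1) Condition (B2) holds if*

$$\min\{f(x,y),f(y,x)\}\le\frac\theta2\langle x-y,Jx-Jy\rangle\quad\forall x,y\in C.\tag{2.2}$$

*In particular, it holds if $f$ is $\theta$-undermonotone, and it holds with $\theta=0$ if $f$ is quasimonotone.*

*(2) Condition (B2) holds with $\theta=0$ if $f$ is topologically pseudomonotone.*

*(3) If $f$ satisfies (B2) and $\gamma:C\to\mathbb R$ is convex and lower semicontinuous, then $f(x,y)+\gamma(y)-\gamma(x)$ satisfies (B2) with the same $\theta$.*

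*Proof.* Let $\{v_n\}$ and $\kappa$ be as in (B2).

(1) Suppose that $f(v_n,v_m)\ge c>\theta\kappa$ for all $n>m\ge0$. Passing to a subsequence and retaining $v_0$, assume that $Jv_n\rightharpoonup\xi$. Fix $m\ge1$. By (A4), $f(v_m,\cdot)$ is weakly lower semicontinuous, so

$$\liminf_nf(v_m,v_n)\ge f(v_m,v_0)\ge c.$$

Apply (2.2) to $v_n,v_m$ and let $n\to\infty$. This gives

$$c\le\frac\theta2\big(\kappa+\langle v_0-v_m,\xi\rangle+\langle v_m-v_0,Jv_m\rangle\big).$$

The right side tends to $\theta\kappa$ as $m\to\infty$, a contradiction.

(2) If $\inf_{n\ge1}f(v_n,v_0)>0$, the definition with $y=v_0$ gives $\limsup_nf(v_n,v_0)\le0$, which is impossible.

(3) We have $\liminf_n\gamma(v_n)\ge\gamma(v_0)$. Choose a subsequence along which $\gamma(v_n)$ converges or increases to infinity. Given $\varepsilon>0$, after deleting finitely many terms other than $v_0$, we have $\gamma(v_m)-\gamma(v_n)\le\varepsilon$ for all $n>m\ge0$. Apply (B2) for $f$ to this subsequence and let $\varepsilon\downarrow0$. □

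**Lemma 2.6.** *Let $f$ satisfy (A1) and (A4). Then (B3) holds if every $f(\cdot,y)$ is norm upper semicontinuous. It also holds if $f$ is $\theta$-undermonotone and satisfies (A3). In particular, (A1)–(A4) imply (B3).*

*Proof.* In the first case take $t=1$. In the second, let $c>f(x,y)$ and $y_t=ty+(1-t)x$, where $0<t<1$. By (A1) and (A4), $0\le tf(y_t,y)+(1-t)f(y_t,x)$. Undermonotonicity and lower semicontinuity therefore give

$$\limsup_{z\to x}f(z,y_t)\le-f(y_t,x)+\theta\langle y_t-x,Jy_t-Jx\rangle\le t\left(\frac{f(y_t,y)}{1-t}+\theta\langle y-x,Jy_t-Jx\rangle\right),$$

where $z=x$ is allowed in the upper limit. By (A3) and the norm-to-weak continuity of $J$, the expression in parentheses is less than $c$ for small $t$. □

**Lemma 2.7.** *Let $f$ satisfy (A1), (B3), and (A4). Then $M(f)$ is closed and convex, and $M(f)\subset\mathrm{EP}(f)$. Equality holds if $f$ is pseudomonotone.*

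*Proof.* The first assertion follows from (A4). For the inclusion we adapt Minty's argument. Suppose that $x\in M(f)$ and $f(x,y)<0$. Take $t,U$ from (B3) with $c=0$, and put $y_t=ty+(1-t)x$. For small $s>0$, the point $z=sy_t+(1-s)x$ lies in $U$, and

$$0=f(z,z)\le sf(z,y_t)+(1-s)f(z,x)<0.$$

This contradiction proves the inclusion. Pseudomonotonicity gives the reverse inclusion directly. □

For $x\in E$, $r>0$, and $G\subset C$, put

$$S_G(x,r)=\Big\{v\in C: f(v,y)+\frac1r\langle y-v,Jv-Jx\rangle\ge0\ \ \forall y\in G\Big\}.$$

The *resolvent* is $T_r(x)=S_C(x,r)$. We define the *relaxed resolvent* by

$$\widetilde T_r(x)=\big\{u\in E: Ju\text{ is in the weak closure of }J(S_G(x,r))\text{ for every finite }G\subset C\big\}.\tag{2.3}$$

Clearly $T_r(x)\subset\widetilde T_r(x)$.

**Lemma 2.8.** *Let $f$ satisfy (A1), (B3), and (A4). Let $p\in M(f)$, $x\in E$, and $r>0$, and let $G\subset C$ be a finite set containing $p$.*

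*(1) Every $v\in S_G(x,r)$ satisfies $\phi(p,v)+\phi(v,x)\le\phi(p,x)$.*

*(2) The set $\widetilde T_r(x)$ is nonempty.*

*(3) For $u\in\widetilde T_r(x)$ and $\varepsilon>0$, there is $v\in S_G(x,r)$ such that*

$$\phi(v,x)\le\phi(p,x)-\phi(p,u)+\varepsilon,\qquad\|Ju-Jx\|\le\|Jv-Jx\|+\varepsilon.\tag{2.4}$$

*In particular, $\phi(p,u)\le\phi(p,x)$.*

*Proof.* (1) Since $f(v,p)\le0$, we have $\langle p-v,Jv-Jx\rangle\ge0$. Now use (2.1).

(2) We first show that $S_G(x,r)\ne\emptyset$, by the Fan–Browder partition of unity argument. Put $K=\operatorname{conv}G$ and

$$h(z,y)=f(z,y)+r^{-1}\langle y-z,Jz-Jx\rangle.$$

Suppose that for each $z\in K$ there is $y\in G$ with $h(z,y)<0$. Choose $c$ with $f(z,y)<c<-r^{-1}\langle y-z,Jz-Jx\rangle$. By (B3), there is $y'=ty+(1-t)z\in K$, with $t\in(0,1]$, such that $f(w,y')<tc$ for $w\in C$ near $z$. Also,

$$\lim_{w\to z}r^{-1}\langle y'-w,Jw-Jx\rangle=tr^{-1}\langle y-z,Jz-Jx\rangle<-tc.$$

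Thus $h(\cdot,y')<0$ near $z$.

By compactness, $K$ has a finite relatively open cover $\{U_i\}$ with points $y_i'\in K$ such that $h(\cdot,y_i')<0$ on $U_i$. Let $\{\chi_i\}$ be a subordinate partition of unity. Brouwer's theorem gives $w\in K$ with $w=\sum_i\chi_i(w)y_i'$. Then

$$0=h(w,w)\le\sum_i\chi_i(w)h(w,y_i')<0,$$

a contradiction. Hence $S_G(x,r)\ne\emptyset$.

By (1), the weak closures of $J(S_G(x,r))$, for finite $G\ni p$, are weakly compact. They are nonempty and decrease as $G$ grows, so they have a common point. Since $J$ is onto, (2) follows.

(3) The conditions $\phi(p,J^{-1}\xi)>\phi(p,u)-\varepsilon$ and $\|\xi-Jx\|>\|Ju-Jx\|-\varepsilon$ define a weakly open neighborhood of $Ju$. It contains $Jv$ for some $v\in S_G(x,r)$. Together with (1), this gives (2.4). □

**Lemma 2.9.** *Let $E$ have the Kadec–Klee property. Let $f$ satisfy (A1), (B2), (B3), and (A4), with $M(f)\ne\emptyset$. If $r>0$ and $\theta r<1$, then*

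$$T_r(x)=\widetilde T_r(x)\ne\emptyset\quad\forall x\in E.$$

*Proof.* By Lemma 2.8(2), it suffices to show that each $u\in\widetilde T_r(x)$ belongs to $T_r(x)$.

Fix $p\in M(f)$. For each finite $G\subset C$ containing $p$ and each weak neighborhood $W$ of $Ju$, choose a point of $S_G(x,r)\cap J^{-1}W$. This gives a net $\{w_i\}$ in $C$ with $Jw_i\rightharpoonup Ju$, which is bounded by Lemma 2.8(1). For each fixed $z\in C$, eventually

$$rf(w_i,z)\ge\langle w_i-z,Jw_i-Jx\rangle.$$

Passing to a subnet, assume that $w_i\rightharpoonup v_0\in C$ and $\|w_i\|\to\ell$. Then $\|v_0\|\le\ell$ and $\|u\|=\|Ju\|\le\ell$, so

$$\kappa:=\ell^2-\langle v_0,Ju\rangle\ge0.$$

First, we claim that for each $b\in C$ there is a sequence $\{v_n\}_{n\ge1}$ in $C$ with $v_n\rightharpoonup v_0$ and $\|v_n\|\to\ell$ such that

$$rf(v_n,z)\ge\langle v_n-z,Jv_n-Jx\rangle,\qquad|\langle z,Jv_n-Ju\rangle|\le\frac1n\qquad\forall z\in\{b,v_0,\ldots,v_{n-1}\}.\tag{2.5}$$

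The extraction follows the usual proof of the Eberlein–Šmulian theorem. Enumerate the rationals as $q_1=0,q_2,\ldots$. Given $v_1,\ldots,v_{n-1}$, let $Y_n$ be the finite set of sums $\sum_{1\le m<n}c_m(v_m-v_0)$ with $c_m\in\{q_1,\ldots,q_n\}$. Choose as $v_n$ a term of the net that satisfies (2.5) and

$$\big|\|v_n\|-\ell\big|\le\frac1n,\qquad|\langle v_n-v_0,Jd\rangle|\le\frac1n\quad\forall d\in Y_n.$$

This is possible because each of these finitely many conditions holds eventually along the net.

The sets $Y_n$ increase, and their union $Y$ is dense in the closed span of $\{v_m-v_0\}$. Any weak subsequential limit $h$ of $\{v_n-v_0\}$ lies in this closed span and satisfies $\langle h,Jd\rangle=0$ for $d\in Y$. Hence $\|d\|^2=\langle d-h,Jd\rangle\le\|d-h\|\|d\|$. Letting $d\to h$ gives $h=0$. Since $\{v_n\}$ is bounded and $E$ is reflexive, $v_n\rightharpoonup v_0$. This proves the claim.

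Next, we show that $\kappa=0$. Take a sequence from the claim with $b=p$. By (2.5), $\langle v_n-v_0,Jv_n\rangle\to\kappa$, and for $n>m\ge0$,

$$rf(v_n,v_m)\ge\|v_n\|^2-\langle v_m,Ju\rangle-\langle v_n-v_m,Jx\rangle-\frac1n.\tag{2.6}$$

The right side tends to $\kappa$ as $m,n\to\infty$, and also as $n\to\infty$ with $m=0$. If $\kappa>0$, choose $\kappa'$ with $\theta r\kappa<\kappa'<\kappa$. After deleting finitely many of $v_1,v_2,\ldots$, we obtain

$$f(v_n,v_m)\ge\kappa'/r>\theta\kappa\quad\forall n>m\ge0,$$

contrary to (B2). Thus $\kappa=0$.

It follows that $\phi(v_0,u)=\|v_0\|^2-2\ell^2+\|u\|^2\le0$. So $u=v_0\in C$ and $\|u\|=\ell$. By the Kadec–Klee property, every sequence provided by the claim converges strongly to $u$.

Finally, let $y\in C$ and $c>f(u,y)$. Take $t$ from (B3), and apply the claim with $b=ty+(1-t)u$. For large $n$,

$$rtc>rf(v_n,b)\ge\langle v_n-b,Jv_n-Jx\rangle\longrightarrow-t\langle y-u,Ju-Jx\rangle.$$

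Thus $rc\ge-\langle y-u,Ju-Jx\rangle$. Letting $c\downarrow f(u,y)$ shows that $u\in T_r(x)$. □

## 3. Strong convergence theorem

**Theorem 3.1.** *Let $E$ be a uniformly smooth, strictly convex real Banach space with the Kadec–Klee property, and let $C\subset E$ be nonempty, closed, and convex. Let $f:C\times C\to\mathbb R$ satisfy (A1), (B3), and (A4), and let $T:C\to C$ be closed and hemirelatively nonexpansive with $F(T)\cap M(f)\ne\emptyset$. Let $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$ satisfy*

$$\limsup_{n\to\infty}(1-\alpha_n)\beta_n>0,\qquad\limsup_{n\to\infty}r_n>0.\tag{3.1}$$

*Starting from $x_0\in C$, with $C_{-1}=Q_{-1}=C$, put*

$$\begin{gathered}
z_n=\Pi_CJ^{-1}(\beta_nJx_n+(1-\beta_n)JTx_n),\\
y_n=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JTz_n),\\
u_n\in\widetilde T_{r_n}(y_n),\\
C_n=\{z\in C_{n-1}\cap Q_{n-1}:\phi(z,u_n)\le\phi(z,x_n)\},\\
Q_n=\{z\in C_{n-1}\cap Q_{n-1}:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\
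x_{n+1}=\Pi_{C_n\cap Q_n}x_0.
\end{gathered}\tag{3.2}$$

*Then the following hold.*

*(1) Every step can be carried out. For every choice of the $u_n$, the sequence $\{x_n\}$ converges strongly to a point $\hat x\in F(T)\cap\mathrm{EP}(f)$, and $\phi(\hat x,x_0)\le\phi(p,x_0)$ for all $p\in F(T)\cap M(f)$.*

*(2) If $F(T)\cap\mathrm{EP}(f)\subset M(f)$, then $\hat x=\Pi_{F(T)\cap\mathrm{EP}(f)}x_0$.*

*(3) If $f$ also satisfies (B2) and $\theta r_n<1$ for all $n$, then (3.2) coincides with (1.2), so (1) and (2) hold for algorithm (1.2).*

*Proof.* Put $\Omega=F(T)\cap M(f)$, which is closed and convex by Lemmas 2.4 and 2.7. Write $D_n=C_n\cap Q_n$ and $w_n=J^{-1}(\beta_nJx_n+(1-\beta_n)JTx_n)$.

First, we show that the algorithm is well defined. Suppose that $D_{n-1}$ is closed and convex, contains $\Omega$, and satisfies $x_n=\Pi_{D_{n-1}}x_0$. This is true for $n=0$. By Lemma 2.8(2), $u_n$ can be chosen. For $p\in\Omega$, Lemma 2.1 and convexity give

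$$\phi(p,Tz_n)\le\phi(p,z_n)\le\phi(p,w_n)\le\beta_n\phi(p,x_n)+(1-\beta_n)\phi(p,Tx_n)\le\phi(p,x_n).\tag{3.3}$$

By Lemma 2.8(3),

$$\phi(p,u_n)\le\phi(p,y_n)\le\alpha_n\phi(p,x_n)+(1-\alpha_n)\phi(p,w_n)\le\phi(p,x_n).\tag{3.4}$$

Lemma 2.1 shows that $Q_n=D_{n-1}$, so $D_n=C_n$. The inequality defining $C_n$ is affine in $z$. Thus $D_n$ is closed and convex, and it contains $\Omega$ by (3.4). This completes the induction.

Next, we prove that $\{x_n\}$ converges, using the decreasing sets as in [5]. Put $D=\bigcap_nD_n$ and $\hat x=\Pi_Dx_0$. Then

$$\phi(x_n,x_0)\le\phi(\hat x,x_0)\le\phi(p,x_0)\quad\forall p\in\Omega.\tag{3.5}$$

So $\{x_n\}$ is bounded. Every weak subsequential limit lies in $D$, and it equals $\hat x$ by (3.5) and weak lower semicontinuity. Hence $x_n\rightharpoonup\hat x$ and $\phi(x_n,x_0)\to\phi(\hat x,x_0)$. It follows that $\|x_n\|\to\|\hat x\|$, and therefore $x_n\to\hat x$.

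Fix $p\in\Omega$. The sequences $\{Tx_n\}$, $\{w_n\}$, $\{z_n\}$, $\{y_n\}$, and $\{u_n\}$ are bounded, because $\phi(p,\cdot)$ is at most $\phi(p,x_n)$ at each of their terms. Since $\hat x\in C_n$, we have $\phi(\hat x,u_n)\le\phi(\hat x,x_n)\to0$. Lemma 2.2 gives $Ju_n\to J\hat x$, so

$$\delta_n:=\phi(p,x_n)-\phi(p,u_n)\longrightarrow0.\tag{3.6}$$

Let $b\in C$. By Lemma 2.8(3) and (3.4), there are $v_n\in S_{\{p,b\}}(y_n,r_n)$ with

$$\phi(v_n,y_n)\le\delta_n+2^{-n},\qquad\|Ju_n-Jy_n\|\le\|Jv_n-Jy_n\|+2^{-n}.$$

In particular $\{v_n\}$ is bounded. Lemma 2.2 and the continuity of $J^{-1}$ now give, in turn,

$$\|Jv_n-Jy_n\|\to0,\qquad Jy_n\to J\hat x,\qquad v_n\to\hat x.\tag{3.7}$$

We show that $\hat x\in\mathrm{EP}(f)$. Otherwise there are $y\in C$ and $c$ with $f(\hat x,y)<c<0$. Take $t$ from (B3), and use (3.7) with $b=ty+(1-t)\hat x$. For large $n$,

$$0>tc>f(v_n,b)\ge-\frac1{r_n}\|b-v_n\|\,\|Jv_n-Jy_n\|.$$

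By (3.1), the right side tends to zero along a subsequence, a contradiction.

We now show that $\hat x\in F(T)$. Using Lemma 2.3 in the third inequality of (3.3), and then (3.4), we obtain

$$(1-\alpha_n)\beta_n(1-\beta_n)g(\|Jx_n-JTx_n\|)\le\delta_n.\tag{3.8}$$

Restrict $n$ to a subsequence on which $(1-\alpha_n)\beta_n\ge a>0$. Since $g$ is convex and $g(0)=0$,

$$g(\|Jw_n-Jx_n\|)\le(1-\beta_n)g(\|Jx_n-JTx_n\|)\le\delta_n/a\longrightarrow0.$$

Thus $Jw_n\to J\hat x$. By Lemma 2.1, $\phi(\hat x,z_n)\le\phi(\hat x,w_n)\to0$, and so $z_n\to\hat x$ by Lemma 2.2. Since $1-\alpha_n\ge a$, (3.7) also gives

$$JTz_n=Jx_n+\frac{Jy_n-Jx_n}{1-\alpha_n}\longrightarrow J\hat x.$$

Hence $Tz_n\to\hat x$, and closedness yields $T\hat x=\hat x$. Together with (3.5), this proves (1).

Finally, under the hypothesis of (2), Lemma 2.7 gives $F(T)\cap\mathrm{EP}(f)=\Omega$. Then $\hat x\in\Omega$, and (3.5) shows that $\hat x=\Pi_\Omega x_0$. Assertion (3) follows from Lemma 2.9. □

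**Corollary 3.2.** *Let $E$ and $C$ be as in Theorem 3.1. Let $f$ be pseudomonotone and satisfy (A1), (B3), and (A4), and let $T:C\to C$ be closed and hemirelatively nonexpansive with $F(T)\cap\mathrm{EP}(f)\ne\emptyset$. If $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$ satisfy (3.1), then (1.2) is well defined, and $x_n\to\Pi_{F(T)\cap\mathrm{EP}(f)}x_0$ for every choice of the $u_n$.*

*Proof.* By Lemma 2.5(1), (B2) holds with $\theta=0$. By Lemma 2.7, $M(f)=\mathrm{EP}(f)$. Apply Theorem 3.1. □

By Lemma 2.6, Corollary 3.2 contains Theorem 1.1. The next corollary treats mixed equilibrium problems.

**Corollary 3.3.** *Let $E$, $C$, and the parameters be as in Theorem 3.1. Let $f(x,y)=f_0(x,y)+\gamma(y)-\gamma(x)$, where $\gamma:C\to\mathbb R$ is convex and lower semicontinuous, and $f_0$ satisfies (A1), (A4), and (2.2) and is norm upper semicontinuous in its first variable. Let $T:C\to C$ be closed and hemirelatively nonexpansive with $F(T)\cap M(f)\ne\emptyset$. If $\theta r_n<1$ for all $n$, then (1.2) is well defined and converges strongly to a point of $F(T)\cap\mathrm{EP}(f)$. If $f_0$ is quasimonotone, no upper bound on $r_n$ is needed.*

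*Proof.* Clearly $f$ satisfies (A1) and (A4) and is norm upper semicontinuous in its first variable. Lemmas 2.5 and 2.6 give (B2) and (B3), so Theorem 3.1 applies. □

The following remarks concern Hilbert spaces, where $J$ is the identity.

*Remark 3.4.* Corollary 3.2 applies to bifunctions outside the earlier classes discussed in Section 1. Let $C=E=\ell^2$, with orthonormal basis $e_0,e_1,\ldots$, and put

$$a(x)=1+\sum_{k\ge1}k\max\{0,1-4\|x-e_0-e_k\|\},\qquad f(x,y)=a(x)\langle x,e_0\rangle\langle y-x,e_0\rangle.$$

The sum is locally finite, so $f$ is norm continuous. It has the same sign as a monotone bifunction, so it is pseudomonotone, and $\mathrm{EP}(f)=e_0^\perp$.

For $v_k=e_0+e_k\rightharpoonup e_0$, we have

$$f(v_k,e_0)=0,\qquad f(v_k,2e_0)=k+1,\qquad f(2e_0,v_k)=-2.$$

Hence $f$ is not weakly upper semicontinuous, topologically pseudomonotone, or $\theta$-undermonotone for any $\theta$. The triples $(x,y,z)=(v_k,e_0,2e_0)$ also rule out every Lipschitz-type inequality $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$.

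*Remark 3.5.* The bound $1$ in Theorem 3.1(3) cannot be increased. In particular, the relaxed resolvent cannot be replaced by the exact one in the generality of Theorem 3.1(1).

Let $\theta>1$ and $C=E=\ell^2$, and let $P$ be the metric projection onto the closed unit ball. By Benyamini and Sternfeld [22], there is a Lipschitz retraction $R$ of this ball onto the unit sphere. Let $L$ be its Lipschitz constant. Choose $\eta\in(0,1)$ with $\eta L\le\theta-1$ and a vector $c$ with $\|c\|=2$. Define

$$B(w)=\eta R(Pw)+(4-\eta)(w-Pw),\qquad A(c+w)=B(w)-w+c,\qquad f(x,y)=\langle y-x,Ax\rangle.$$

The operator $A$ is Lipschitz. Since $I-P$ is monotone, $f$ is $\theta$-undermonotone. Thus (A1), (B2), (B3), and (A4) hold.

For $z=c+w$ and $s=\|w\|$, we have $\langle z,Az\rangle=\langle z,B(w)\rangle+4-s^2$. If $s\le1$, then $\|B(w)\|=\eta$ and $\langle z,Az\rangle\ge3-3\eta>0$. If $s\ge1$, then $B(w)=\sigma w/s$ with $\sigma=\eta+(4-\eta)(s-1)>0$, and

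$$\langle z,Az\rangle\ge\sigma(s-2)+4-s^2=(3-\eta)(s-2)^2\ge0.$$

Hence $0\in M(f)$, and $B$ has no zero. But $u\in T_1(2c)$ means $u+Au=2c$, that is, $B(u-c)=0$. So the first step of (1.2) has no solution for $T=I$, $x_0=2c$, and $r_0=1$.

*Remark 3.6.* Condition (B3) cannot be replaced by (A3) in Corollary 3.2. Identify $C=E=\mathbb R^2$ with the complex plane. Put $a(0)=1$ and

$$a(z)=1+|\operatorname{Im}(1/z)|\max\{0,1-|\operatorname{Re}(1/z)-1|\}\quad(z\ne0).$$

Let $f(x,y)=a(x)\langle y-x,ix\rangle$. This bifunction is pseudomonotone, satisfies (A1) and (A4), and has $\mathrm{EP}(f)=\{0\}$. It satisfies (A3) because $a$ is continuous off $0$ and equals $1$ near $0$ on each ray from $0$. A point $u\in T_1(1)$ would satisfy $1/u=1+ia(u)$, and hence $a(u)=1+a(u)$. Thus (1.2) is undefined for $T=I$, $x_0=1$, and $r_0=1$.

*Remark 3.7.* For quasimonotone $f$, the hypothesis $F(T)\cap M(f)\ne\emptyset$ cannot be weakened to $F(T)\cap\mathrm{EP}(f)\ne\emptyset$. Take $C=[-1,1]$, $T=0$, and $f(x,y)=x^2(y-x)$, so that $F(T)\cap\mathrm{EP}(f)=\{0\}$. Let $\alpha_n=\beta_n=1/2$, $r_n=1$, and $x_0=-1$. If $x_n=-1$, then $y_n=-1/2$, and $u_n=-1$ because $u^2+u+1/2>0$ for all $u$. Hence $x_n=-1$ for every $n$.

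We close with an application to operators. An operator $A:E\to2^{E^*}$ is *quasimonotone* if $\langle y-x,\xi\rangle>0$ implies $\langle y-x,\eta\rangle\ge0$ for all $\xi\in Ax$ and $\eta\in Ay$. It is *pseudomonotone* if the same conclusion follows from $\langle y-x,\xi\rangle\ge0$. The first assertion below is a counterpart of the Minty–Browder–Rockafellar range theorem for maximal monotone operators [23].

**Theorem 3.8.** *Let $E$ be as in Theorem 3.1. Let $A:E\to2^{E^*}$ be quasimonotone and norm-to-weak upper semicontinuous, with nonempty, convex, weakly compact values. Suppose that some $p\in E$ satisfies $\langle z-p,\eta\rangle\ge0$ for all $z\in E$ and $\eta\in Az$. Then $J+rA$ is onto $E^*$ for every $r>0$.*

*Suppose also that $T:E\to E$ is closed and hemirelatively nonexpansive with $Tp=p$, and that the parameters are as in Theorem 3.1. Then (1.2), with $C=E$ and $u_n$ any solution of $Jy_n\in Ju_n+r_nAu_n$, converges strongly to a point of $F(T)\cap A^{-1}0$. If $A$ is pseudomonotone, any point of $F(T)\cap A^{-1}0$ can serve as $p$, and the limit is $\Pi_{F(T)\cap A^{-1}0}x_0$.*

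*Proof.* Put $f(x,y)=\max_{\xi\in Ax}\langle y-x,\xi\rangle$. Then $f$ satisfies (A1) and (A4), and $p\in M(f)$. It is quasimonotone, and it is pseudomonotone if $A$ is.

Let $v_n\to v$. The image under $A$ of the compact set $\{v,v_1,v_2,\ldots\}$ is weakly compact, hence bounded. For $\varepsilon>0$, the weakly open set $\{\xi:\langle y-v,\xi\rangle<f(v,y)+\varepsilon\}$ contains $Av_n$ for large $n$. These two facts give $\limsup_nf(v_n,y)\le f(v,y)$. By Lemmas 2.5 and 2.6, $f$ satisfies (B3), and (B2) with $\theta=0$.

By separation, $f(u,y)\ge\langle y-u,\xi\rangle$ for all $y\in E$ if and only if $\xi\in Au$. Therefore $\mathrm{EP}(f)=A^{-1}0$ and $T_r(x)=\{u:Jx\in Ju+rAu\}$. Since $J$ is onto, the first assertion follows from Lemma 2.9. The others follow from Theorem 3.1 and Lemma 2.7. □
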